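\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}_q}

\begin{document}

\title{A Short Achievability Proof for Distributed Optimization With Feasible Set Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents hold private sets with a non-empty intersection, and a leader among them is to learn the minimizers of a public function on that intersection and nothing more. Each non-leader stores its set on at least two honest but curious, non-colluding databases with pre-shared randomness. Meel and Ulukus gave achievable communication costs for this problem for two agents, for a ring and for a star. We give a short, self-contained proof of all three results, with the same costs over the same fields. One observation drives the privacy proofs: among the points at least as good as the optimum, the intersection coincides with the solution set. For the star, we mask the stored vectors before any query is made. This takes more pre-shared randomness than the original scheme and removes a leak in it. As in the original schemes, privacy against a database concerns the contents of its messages, given their number and lengths. We show that the stated costs cannot be achieved in general without this qualification.
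\end{abstract}

\section{Introduction}

In distributed optimization with feasible set privacy (DOFSP), agents optimize a public function over the intersection of their private sets. Meel and Ulukus introduced the problem for two agents in \cite{MU24} and treated ring and star networks in \cite{MU25}. The main result of \cite{MU25} consists of three achievable costs, one for each setting.

The proofs in \cite{MU24,MU25} are the only earlier ones known to us. For two agents, they join a cardinality primitive to an intersection primitive, with cases according to how many databases the first leaves unused. For the ring, they build two further primitives and prove privacy by an induction on mutual informations. For the star, they iterate the multi-party private set intersection (PSI) scheme of \cite{WBU21} and cite its privacy guarantee.

This paper simplifies the argument as follows.
\begin{itemize}
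\item Leakage is computed once, by one application of the chain rule. For each scheme it then suffices to write down the distribution of the messages.
\item For two agents, counting and locating are both inner products. We deal a single list of them to the databases in cyclic order. The cost is the length of the list, so the cases about unused databases disappear.
\item In the ring, all non-leaders apply the same recursion, whose solution gives reliability and both privacy constraints.
\item The star reduces to the two-agent retrieval applied to masked vectors. No PSI result is needed. This also removes a leak in the original star scheme (Remark~\ref{rem:leak}).
\end{itemize}

The ingredients are known, and our contribution is the shorter route through them. The level-by-level search, the omission of one entry once a count is known, and the ring recursion are from \cite{MU24,MU25}. Queries of the form $h+v$ go back to \cite{CGKS}. Padding the answers with common randomness is the method of symmetric private information retrieval \cite{GIKM,SJ}, and the count in Lemma~\ref{lem:deal} appears in \cite{WBU22} for the retrieval of a fixed set of entries. The star masks are those of the AND protocol of Feige, Kilian and Naor \cite{FKN}, used once per entry. Lemma~\ref{lem:criterion} is the standard simulation argument of secure computation.

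Sections~\ref{sec:model} and~\ref{sec:results} give the model and the theorems. Sections~\ref{sec:two}, \ref{sec:ring} and~\ref{sec:star} prove them, without relying on any cited result. Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$. For $\mathcal{A}\subseteq[K]$, $X_{\mathcal{A}}\in\{0,1\}^K$ is its incidence vector, and $e_k=X_{\{k\}}$. The entrywise product is $\circ$, and $\mathbf{1}$ is the all-ones vector.

\section{Problem Formulation}\label{sec:model}

\subsection{General Problem Setting}

Entity $E_i$, $i\in[N]$, holds a set $\cP_i\subseteq[K]$ with incidence vector $X_i$. The intersection $\cP=\bigcap_i\cP_i$ is non-empty. A function $f$ on $[K]$ is public, and $\cP^*$ is the set of its minimizers on $\cP$; maximization is symmetric. The \emph{input} $(\cP_{1:N},f)$ may have any distribution.

The leader is $E_1$. Every other $E_i$ has $N_i\ge2$ databases, each storing $X_i$ and common randomness $\cS_i$. The common randomness is distributed in advance, is hidden from the leader, and is independent of the input and of the leader's randomness. All participants follow the protocol and none collude. Costs are counted in symbols of a prime field $\F$, until the leader knows $\cP^*$.

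Let $\cI_1,\ldots,\cI_T$ be the level sets of $f$, from best to worst, and let $\mu_r=|\cI_r|$. Let $\cJ_1,\ldots,\cJ_L$ be the non-empty sets among the $\cI_r\cap\cP_1$, in the same order, and let $\alpha_r=|\cJ_r|$.

The \emph{view} of a participant consists of the messages it sends and receives. We write $V_1$ for the view of the leader and $V_{i,j}$ for that of database $j$ of $E_i$. The \emph{traffic} $\Lambda_{i,j}$ lists the senders and lengths of the messages this database receives. A \emph{DOFSP scheme} must satisfy
\begin{align}
\text{[reliability]}\quad & H(\cP^*\mid V_1,\cP_1,f)=0, \label{eq:rel}\\
\text{[nominal leakage]}\quad & I(V_1;\cP_{2:N}\mid\cP_1,f)=I(\cP^*;\cP_{2:N}\mid\cP_1,f), \label{eq:nom}\\
\text{[privacy against a database]}\quad & I(V_{i,j};\cP_{[N]\setminus i}\mid\cP_i,\cS_i,f,\Lambda_{i,j})=0. \label{eq:db}
\end{align}
These are constraints (4)--(6) of \cite{MU25}, except that the last is printed there without $f$ and $\Lambda_{i,j}$. The schemes of \cite{MU25} stop at an input-dependent time, and their privacy proofs concern the contents of the messages in each round, which is what \eqref{eq:db} expresses. Remark~\ref{rem:traffic} shows that $\Lambda_{i,j}$ cannot be omitted.

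\subsection{Ring Setup}
The leader is linked to the databases of $E_2$ and of $E_N$. For $2\le i<N$, database $j$ of $E_i$ is linked to database $j$ of $E_{i+1}$. Links are secure. The cost $C_{ring}$ counts the symbols sent on all links.

\subsection{Star Setup}
The leader has a secure link to every database, and there are no other links. As in \cite{MU25}, the $\cS_i$ may be correlated across entities. The leader downloads $D_{star}$ symbols and uploads $U_{star}$ symbols, and $C_{star}$ is their sum. The case $N=2$ uses this setup, without the subscripts. Our results hold for any choice of leader.

\section{Main Results}\label{sec:results}

The following are Theorems 1--3 of \cite{MU25}, in the model of Section~\ref{sec:model}, with the conditions on $q$ used there. Our schemes meet the formulas on every input.

\begin{theorem}\label{thm:two}
Let $N=2$ and $q>\max_r\alpha_r$, and define $R$ by $\cP^*\subseteq\cJ_R$. There is a scheme satisfying \eqref{eq:rel}--\eqref{eq:db} with $U=KD$, $C=(K+1)D$ and
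\begin{equation}
D=\begin{cases}
\left\lceil\frac{(R+\alpha_R-1)N_2}{N_2-1}\right\rceil, & X_{\cJ_R}^TX_2<\alpha_R,\\[6pt]
\left\lceil\frac{RN_2}{N_2-1}\right\rceil, & X_{\cJ_R}^TX_2=\alpha_R.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ring}
Let $N>2$ and $q>\max_r\mu_r$, and define $R$ by $\cP^*\subseteq\cI_R$. In the ring setup, there is a scheme satisfying \eqref{eq:rel}--\eqref{eq:db} with
\begin{equation}\label{eq:ringcost}
C_{ring}=\begin{cases}
2N\sum_{r=1}^{R}\mu_r+2\left(R-\sum_{r=1}^{R-1}\mu_r\right), & R<T,\\[6pt]
2NK+2\left(R-1-\sum_{r=1}^{R-1}\mu_r\right), & R=T.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:star}
Let $N>2$ and $q>N-1$, and define $R$ by $\cP^*\subseteq\cJ_R$. In the star setup, there is a scheme satisfying \eqref{eq:rel}--\eqref{eq:db} with $U_{star}=KD_{star}$, $C_{star}=(K+1)D_{star}$ and
\begin{equation}
D_{star}=\sum_{i=2}^N\left\lceil\frac{\big(\sum_{r=1}^R\alpha_r\big)N_i}{N_i-1}\right\rceil .
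\end{equation}
\end{theorem}

All three proofs use the following criterion.

\begin{lemma}\label{lem:criterion}
Suppose that the leader always recovers $\cP^*$ from $(V_1,\cP_1,f)$ and that, for each fixed input,
\begin{enumerate}
\item[(a)] the distribution of $V_1$ depends only on $(\cP_1,f,\cP^*)$;
\item[(b)] the traffic is deterministic, and each database of $E_i$ receives independent uniform symbols, independent of $\cS_i$.
\end{enumerate}
Then \eqref{eq:rel}--\eqref{eq:db} hold.
\end{lemma}

\begin{proof}
Constraint \eqref{eq:rel} is assumed. It lets us replace $V_1$ by $(\cP^*,V_1)$, so the chain rule gives
\[
I(V_1;\cP_{2:N}\mid\cP_1,f)=I(\cP^*;\cP_{2:N}\mid\cP_1,f)+I(V_1;\cP_{2:N}\mid\cP_1,f,\cP^*).
\]
The last term is zero by (a), which proves \eqref{eq:nom}. A database sends functions of $(\cP_i,\cS_i,f)$ and of what it receives. By (b), the distribution of $V_{i,j}$ given the input and $\cS_i$ therefore depends only on $(\cP_i,\cS_i,f,\Lambda_{i,j})$, which proves \eqref{eq:db}.
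\end{proof}

To check (a), let $\cB=\{k\in[K]: f(k)\le\min_{\cP}f\}$. A feasible point at least as good as the optimum is optimal, so
\begin{equation}\label{eq:key}
\cP\cap\cB=\cP^*.
\end{equation}
In either list of levels, the first $R$ lie in $\cB$. Both $R$ and $\cB$ are determined by $(\cP_1,f,\cP^*)$.

\begin{remark}\label{rem:traffic}
Without $\Lambda_{i,j}$ in \eqref{eq:db}, all three theorems would be false. Take $N_i=2$, $K=2p$, a fixed injective $f$, and the least admissible $q$, which does not depend on $p$. Let every $N$-tuple of $p$-sets with a common point have positive probability. The distribution of a database's view would depend only on its own set. If $\cP_i$ contains the best point of $[K]$ and all sets equal $\cP_i$, then $R=\alpha_1=\mu_1=1$, and the stated costs let a database of $E_i$ send at most $2N+2$ symbols. This bound would therefore hold whenever $\cP_2,\ldots,\cP_N$ all contain the best point. On such inputs, for fixed $\cP_1$ and fixed leader randomness, the number of possible views $V_1$ is bounded independently of $p$. Yet if $\cP_1$ avoids the best point, $\cP^*$ can be any of $p$ singletons. For large $p$ this contradicts \eqref{eq:rel}.
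\end{remark}

\section{The Case of $N=2$ Entities}\label{sec:two}

\subsection{Scheme Preliminaries}

\begin{lemma}\label{lem:deal}
Let $n\ge2$ databases store $Y\in\F^K$ and share independent uniform symbols $s_1,s_2,\ldots$ The leader can learn $v_1^TY,\ldots,v_m^TY$ with $\lceil mn/(n-1)\rceil$ queries of $K$ symbols, each answered by one symbol. It may choose each $v_\ell\in\F^K$, and when to stop, from the values already learned. For fixed $Y$ and $v_1,\ldots,v_m$:
\begin{enumerate}
\item[(i)] the distribution of the leader's view depends only on the pairs $(v_\ell,v_\ell^TY)$;
\item[(ii)] each database receives independent uniform vectors, independent of the $s_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put a zero vector before each group of $n-1$ vectors, the last group possibly being shorter:
\[
0,v_1,\ldots,v_{n-1},\qquad 0,v_n,\ldots,v_{2n-2},\qquad\ldots
\]
This list has $m+\lceil m/(n-1)\rceil=\lceil mn/(n-1)\rceil$ entries. Deal them one at a time to databases $1,\ldots,n$ in cyclic order. For pass $b$, the leader draws a fresh uniform $h_b\in\F^K$ and sends each entry $v$ of that pass as $h_b+v$. The database answers
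\[
(h_b+v)^TY+s_b=w_b+v^TY,\qquad\text{where } w_b=h_b^TY+s_b.
\]
The first answer of the pass is $w_b$, so each later answer yields $v^TY$ on arrival. Decoding is exact, so the leader's choices do not depend on the $h_b$ or $s_b$.

The map $(h_b,s_b)\mapsto(h_b,w_b)$ is a bijection. Hence the pairs $(h_b,w_b)$ are independent and uniform for every $Y$. The leader's view consists of the pairs $(h_b+v,\;w_b+v^TY)$, which gives (i). A database receives at most one vector $h_b+v$ per pass, which gives (ii).
\end{proof}

\subsection{Scheme Description}

Use Lemma~\ref{lem:deal} once, with $Y=X_2$ and $n=N_2$. The leader takes $v=X_{\cJ_1},X_{\cJ_2},\ldots$ in turn. Since $q>\alpha_r$, the value $X_{\cJ_r}^TX_2$ gives the integer $|\cJ_r\cap\cP|$, and the first nonzero value occurs at $r=R$. If it equals $\alpha_R$, then $\cP^*=\cJ_R$. Otherwise the leader continues with $v=e_k$ for every $k\in\cJ_R$ but the largest, and obtains the last entry by subtraction. It then knows $\cJ_R\cap\cP=\cP^*$.

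\paragraph{Proof of Privacy:}
Every $v$ is supported on $\cP_1\cap\cB$, where $X_2$ agrees with $X_{\cP^*}$ by \eqref{eq:key}. The vectors and their values are thus determined by $(\cP_1,f,\cP^*)$. So (i) and (ii) give (a) and (b) of Lemma~\ref{lem:criterion}.

\paragraph{Communication Cost:}
We have $m=R$ if $\cP^*=\cJ_R$, and $m=R+\alpha_R-1$ otherwise. This proves Theorem~\ref{thm:two}. \qed

\section{The Case of $N>2$ Entities: Ring Setup}\label{sec:ring}

\subsection{Scheme Preliminaries}

Only databases $j=1,2$ of each non-leader take part. Let $h,S_2,\ldots,S_N$ be independent and uniform in $\F^K$, with $h$ drawn by the leader and $\cS_i=S_i$. Define
\begin{equation}\label{eq:rec}
Q_{1,1}=h,\qquad Q_{1,2}=h+X_1,\qquad Q_{i,j}=Q_{i-1,j}\circ X_i+S_i\quad(2\le i\le N).
\end{equation}
Each step multiplies the difference of the two vectors entrywise by $X_i$. Writing $W_i=Q_{i,1}$, we get
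\begin{equation}\label{eq:shares}
(Q_{i,1},Q_{i,2})=(W_i,\;W_i+X_1\circ\cdots\circ X_i).
\end{equation}
For a fixed input, $(h,S_2,\ldots,S_N)\mapsto(W_1,\ldots,W_N)$ is a bijection, so the $W_i$ are independent and uniform.

\subsection{Scheme Description}

The recursion \eqref{eq:rec} is entrywise, so it can be run on one level at a time. In round $r$, for $i=1,\ldots,N-1$, the entries of $Q_{i,j}$ on $\cI_r$ are passed to database $j$ of $E_{i+1}$. Database $j$ of $E_N$ returns to the leader the sum of the entries of $Q_{N,j}$ on $\cI_r$. By \eqref{eq:shares}, the two sums differ by $|\cI_r\cap\cP|<q$, so they first differ in round $R$.

The leader then sends a fresh uniform symbol to each of these two databases as a request. Database $j$ replies with all entries of $Q_{N,j}$ on $\cI_R$ but the last. In round $T$ no request is needed, because that round is reached only if $R=T$. From the entries and the sums, the leader recovers $Q_{N,2}-Q_{N,1}=X_{\cP}$ on $\cI_R$, and hence $\cP^*$.

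\paragraph{Proof of Privacy:}
Apart from the independent request symbols, the leader's view is obtained from the restrictions to $\cB$ of
\[
W_1,\qquad W_1+X_1,\qquad W_N,\qquad W_N+X_{\cP}
\]
by a rule depending only on $(f,R)$. By \eqref{eq:key}, we may replace $X_{\cP}$ by $X_{\cP^*}$ there, which gives (a). Apart from a request, database $j$ of $E_i$ receives distinct entries of $Q_{i-1,j}$, a uniform vector independent of $S_i$. The traffic is determined by $(f,R)$, so (b) holds.

\paragraph{Communication Cost:}
Round $r$ costs $2(N-1)\mu_r+2$. The requests and replies cost $2+2(\mu_R-1)=2\mu_R$. For $R<T$ the total is
\[
2(N-1)\sum_{r=1}^R\mu_r+2R+2\mu_R=2N\sum_{r=1}^R\mu_r+2\Big(R-\sum_{r=1}^{R-1}\mu_r\Big).
\]
For $R=T$, subtract the two requests and use $\sum_{r=1}^T\mu_r=K$. This proves Theorem~\ref{thm:ring}. \qed

\section{The Case of $N>2$ Entities: Star Setup}\label{sec:star}

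\paragraph{Assignment of Common Randomness:}
Draw $c$ uniformly from $(\F\setminus\{0\})^K$. Independently, draw $t_2,\ldots,t_N\in\F^K$ uniformly subject to $\sum_i t_i=0$. Let $\cS_i$ consist of $c$, $t_i$ and independent symbols $s_b$ for Lemma~\ref{lem:deal}. Each database of $E_i$ computes
\begin{equation}
Y_i=c\circ(\mathbf{1}-X_i)+t_i.
\end{equation}
Let $d(k)$ be the number of non-leaders whose set misses $k$. Then $\sum_{i=2}^N Y_i(k)=c(k)d(k)$. Since $0\le d(k)\le N-1<q$, a point $k\in\cP_1$ lies in $\cP$ exactly when this sum is zero.

\paragraph{Query and Answer Generation:}
The leader keeps one run of Lemma~\ref{lem:deal} with each $E_i$, where $Y=Y_i$, and the runs use independent $h_b$ and $s_b$. Taking $v=e_k$, it reads $y(k)=(Y_2(k),\ldots,Y_N(k))$ for all $k\in\cJ_1$, then for all $k\in\cJ_2$, and so on. It stops after the first level in which some $y(k)$ has sum zero. That level is $\cJ_R$, and the points with sum zero form $\cP^*$.

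\paragraph{Proof of Privacy:}
Fix the input. The points read are those of $\cP_1\cap\cB$, whatever $c$ and the $t_i$ are. Conditioning on $c$ and the $t_i$, Lemma~\ref{lem:deal} gives (b) and shows that the distribution of $V_1$ depends only on the list of points read and their tuples $y(k)$.

It remains to find the distribution of these tuples. They are independent across $k$. Given $c(k)$, the tuple $y(k)$ is uniform among those with sum $c(k)d(k)$. For $k\in\cP^*$, this sum is zero. For every other point read, $d(k)\ne0$ by \eqref{eq:key}, so the sum is uniform on $\F\setminus\{0\}$. The joint distribution therefore depends only on $(\cP_1,f,\cP^*)$, which gives (a).

\paragraph{Communication Cost:}
Each run has $m=\sum_{r=1}^R\alpha_r$. Adding the costs over $i$ proves Theorem~\ref{thm:star}. \qed

\begin{remark}\label{rem:leak}
Our scheme uses a multiplier and a zero-sum mask for each of the $K$ points. The scheme of \cite{MU25}, following \cite{WBU21}, uses $|\cP_1|$ additive masks and a single multiplier $c$. Its leader obtains $-c\,d(k)$ for every point read, and this can violate \eqref{eq:nom}. Take $N=3$, $K=5$, $f(k)=k$, $\cP_1=\{1,2,3\}$ and $\cP_2=\{3,4,5\}$, and let $\cP_3$ be $\{3,4,5\}$ or $\{1,3,4\}$ with equal probability. In both cases $\cP^*=\{3\}$, so the nominal leakage is zero. However, $(d(1),d(2))$ is $(2,2)$ in the first case and $(1,2)$ in the second. The leader learns $\cP_3$ by checking whether $c\,d(1)=c\,d(2)$. Independent multipliers prevent this comparison and add no communication to the protocol.
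\end{remark}

\section{Conclusion}\label{sec:end}

We derived the three DOFSP costs of \cite{MU25} from the identity $\cP\cap\cB=\cP^*$, a cyclic schedule of inner products and elementary masking. In each setup, the leakage to the leader is exactly nominal for every input distribution, and a database learns nothing beyond its traffic. In the ring, the traffic is itself a function of $f$ and $\cP^*$, so it adds nothing to the solution set. We have not addressed whether the costs are optimal, or how far the common randomness of the star scheme can be reduced.

\end{document}
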